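# Sharp Tracking Bounds Under Limited and Frequently Lost Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Actuator losses may recur at unknown times. We seek the smallest position bound that a causal controller can then maintain. The plant is fully actuated and of second order, the input and disturbance have Euclidean bounds, and a common effectiveness obeys a duration budget. Suppose the mean control authority exceeds the disturbance bound and is at most the geometric mean of that bound and the full authority. One scalar equation then gives the exact infimum of the feasible radii in every dimension. It exceeds the displacement caused by a single loss, and the ratio tends to two at the critical loss fraction. For larger mean authority, we determine the infimum within a factor $17/16$. From zero initial error, every radius above the computed value is maintained by a continuous static radial feedback that does not measure the effectiveness.

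**Index Terms**—Actuator loss, input constraints, performance limits, prescribed performance, set invariance.

## I. Introduction

Prescribed performance control [1] and funnel control [2] let the designer select the bound on the tracking error. An input limit restricts this choice. Sufficient feasibility conditions are given in [3], [4], and the controller in [5] relaxes the bound during saturation.

Interruptions restrict the choice further. Berger and Lanza [6] treat measurement losses with a shifted funnel. De Persis and Tesi [7] obtain stability under a budget on interruption time, and Feng and Tesi [8] find the best stability threshold for such budgets without an input limit. These results do not identify the best tracking accuracy of a bounded actuator.

The closest work is that of Dong, Guo, and Berger [9]. They give sufficient conditions for projected radial feedback to retain its bounds under actuator loss, including repeated losses separated by full reserve recovery. Their exact plant requirement concerns a scalar system with constant effectiveness. We ask what the multivariable plant requires when losses recur at unknown times, and whether radial feedback can meet that requirement.

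Let $Y$, $A$, and $M$ denote the full authority, the guaranteed mean authority, and the disturbance bound. There are two contributions.

1. *Radius required by the plant.* For $M<A\le\sqrt{MY}$, we find the exact infimum of the radii that causal controllers can maintain. The lower bound holds even if the controller measures the effectiveness and disturbance. For $A>\sqrt{MY}$, we give upper and lower bounds with ratio below $17/16$, but not the exact value.
2. *Feedback that meets the requirement.* We schedule the virtual velocity by a reserve computed from the current state. With sufficiently high gain, this feedback maintains every radius above the computed value from zero initial error. A closed-form virtual velocity is asymptotically optimal at the critical loss fraction.

The plant, the radial projection, and the reflected reserve integral follow [9]. We use set invariance [10] and the established idea of scheduling a feedback by nested invariant sets, as in [11]. The critical limit resembles the isotropic-rocket surveillance game [12], although no result on that game is used.

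## II. System and Controller

### A. Model and Bounds

Consider the plant $\dot{\mathbf p}=\mathbf v$, $\dot{\mathbf v}=\mathbf f+\eta\mathbf B\mathbf u+\mathbf d$ of [9], with $\mathbf p,\mathbf u\in\mathbb R^m$ and $m\ge1$. For a reference $\mathbf p_d$, put $\mathbf e=\mathbf p-\mathbf p_d$ and $\mathbf w=\mathbf f+\mathbf d-\ddot{\mathbf p}_d$. Then

$$
\ddot{\mathbf e}=\eta\mathbf B\mathbf u+\mathbf w,\qquad \|\mathbf u\|\le U. \tag{1}
$$

Norms are Euclidean or induced. State-dependent terms are regarded as signals along each solution.

**Assumption 1 (Unknown dynamics).** The signals $\mathbf B$ and $\mathbf w$ are measurable. Known constants $M>0$ and $0<b_-\le b_+$ satisfy

$$
\|\mathbf w\|\le M,\qquad \tfrac12(\mathbf B+\mathbf B^{\mathrm T})\succeq b_-\mathbf I,\qquad \|\mathbf B\|\le b_+ .
$$

**Assumption 2 (Loss budget).** The effectiveness $\eta(t)\in[0,1]$ is measurable. For known $\kappa>0$ and $0<\mu<1$,

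$$
\int_s^t(1-\eta)\le\kappa+\mu(t-s),\qquad 0\le s\le t. \tag{2}
$$

For $\eta\in\{0,1\}$, this is the duration condition of [7]. The switching frequency is not restricted. Signals satisfying both assumptions are called admissible.

A causal controller is a deterministic rule that assigns a measurable input to each admissible triple $(\eta,\mathbf B,\mathbf w)$, such that triples agreeing up to time $t$ give inputs agreeing up to $t$. Let $\rho^\star$ be the infimum of the radii $\rho_1$ for which some causal controller achieves

$$
\|\mathbf e(t)\|<\rho_1,\qquad t\ge0, \tag{3}
$$

for all admissible signals, starting from $\mathbf e=\dot{\mathbf e}=\mathbf 0$. Define

$$
Y=b_-U,\qquad A=(1-\mu)Y,\qquad a=A-M,\qquad \sigma=\kappa Y .
$$

Unless stated otherwise, $a>0$. Set

$$
\epsilon=\frac aA,\qquad \beta=\min\Big\{\frac a{\mu Y},\,1-\epsilon\Big\}. \tag{4}
$$

Thus $\epsilon,\beta>0$ and $\epsilon+\beta\le1$. The equality $\beta=a/(\mu Y)$ holds exactly when $A^2\le MY$.

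The constructions and proofs use the time unit $\sigma/a$ and the length unit $\sigma^2/a$, so that $a=\sigma=1$. The signal $g=Y\eta-A$ then satisfies

$$
-\frac1\epsilon\le g\le\frac1\beta,\qquad \int_s^t g\ge-1,\qquad Y\eta-M=1+g. \tag{5}
$$

We call $1+\min_{0\le s\le t}\int_s^tg$ the *credit* at time $t$. It is the unused part of the loss budget, and (2) says that it stays nonnegative. Under full effectiveness it grows at rate $Y-A$ until it reaches one.

### B. Critical Curve

As the credit grows, the error must move inward to prepare for the next loss. We first construct the limiting motion. Let $\lambda_-<0<\lambda_+<1$ be the roots of $\lambda^2+\beta\lambda=\epsilon+\beta$, and put

$$
F(z)=(z-\lambda_+)^\omega(z-\lambda_-)^{1-\omega},\qquad \omega=\frac{\lambda_+}{\lambda_+-\lambda_-}.
$$

Consider the equation

$$
\frac{F(1+c_*)^2}{1-\epsilon+c_*^2}=\frac{2F(2)^2}{4+\beta-\epsilon}. \tag{6}
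$$

For $r_1>0$, let $\rho=(4+\beta-\epsilon)r_1^2/4$. Define a continuous speed $c$ and a position $X$ by

$$
\begin{gathered}
c(r)=r\quad(0\le r\le r_1),\qquad
c'=-\frac{(1-\epsilon)r+(1+\beta)c}{r+c}\quad(r>r_1),\\
X(r)=\rho-\beta\int_0^rc .
\end{gathered} \tag{7}
$$

**Proposition 1 (Critical curve).** Equation (6) has a unique root $c_*\in(0,1)$, which depends continuously on $(\epsilon,\beta)$. Choose $r_1$ so that $2\rho=1-\epsilon+c_*^2$. Then $r_1<1$ and $c(1)=X(1)=c_*$. On $[r_1,1]$,

$$
c>0,\qquad c'\le-\beta,\qquad \tfrac34c^2\le X\le rc,\qquad (r+c)^2=2(\rho+X)+\epsilon r^2. \tag{8}
$$

*Proof.* Start with any $r_1>0$. The identity in (8) holds at $r_1$, and both sides have derivative $2\epsilon r-2\beta c$.

While $c>0$, we have $c'\le-(1-\epsilon)\le-\beta$, and hence $(X-\frac34c^2)'\ge\beta c/2>0$. Initially,

$$
X(r_1)=\big(1-\tfrac{\epsilon+\beta}4\big)r_1^2\in[\tfrac34r_1^2,r_1^2).
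$$

The speed reaches zero at a finite $r$, where $X>0$. There is therefore an earlier first point with $X=rc$.

Multiplying $r_1$ by $\ell$ scales $(r,c,X)$ to $(\ell r,\ell c,\ell^2X)$. We may thus place this first point at $r=1$. With $c_*=c(1)$, we obtain (8), $0<c_*<r_1<1$, and $2\rho=1-\epsilon+c_*^2$.

For $Z=r+c$, equation (7) gives $[\ln(Z-\lambda_\pm r)]'=\lambda_\mp/Z$. Hence $rF(Z/r)$ is constant, so $F(1+c_*)=r_1F(2)$. This is (6).

The derivative of the left side of (6) has the sign of $1-\epsilon-(1+\beta)c_*^2$. That side therefore increases and then decreases on $[0,1]$. At $c_*=1$ it exceeds the right side. The root is consequently unique and simple, which also gives continuity. ∎

We keep this choice of $r_1$. With $[z]_+=\max\{z,0\}$, (7) and (8) give

$$
\Delta(r):=X(r)-\rho+\tfrac12\beta r^2\ge\tfrac12\beta[r-r_1]_+^2, \tag{9}
$$

$$
(1-c_*)^2=\epsilon+2(\rho-X(1))=\epsilon+2\beta\int_0^1c. \tag{10}
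$$

In physical units, define the single-loss and repeated-loss radii

$$
\rho_{\rm s}=\frac{\sigma^2}{2a}\,\frac MA,\qquad
\rho_{\rm r}=\frac{\sigma^2}{2a}\Big(\frac MA+c_*^2\Big). \tag{11}
$$

The first is the worst displacement from rest caused by one complete loss of maximal duration $\sigma/A$, followed by braking at effectiveness $1-\mu$. The second equals $\rho$ in normalized units.

### C. Projected Radial Feedback

For $0<r\le1$ and $|x|\le X(r)$, define

$$
\begin{aligned}
Q(x,r)&=\sqrt{2(\rho-x)+\epsilon r^2}-r,\\
L_j(x,r)&=\frac{X(j)-x}{\tau}+\frac{1+\beta}{2\beta}\,\tau,\qquad \tau=\beta(j-r),\quad r<j\le1 .
\end{aligned}
$$

Both are limits on the outward velocity. The first accounts for a loss that spends the credit $r$. The second accounts for a recovery that raises it to $j$. For $0\le x\le X(r)$, set

$$
P=\min\{Q,\inf_jL_j\},\qquad
R=\frac{Q(-x,r)+P(x,r)}2,\qquad
\phi=\frac{Q(-x,r)-P(x,r)}2, \tag{12}
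$$

with $P=Q$ at $r=1$. Subscripts $x$ and $r$ denote partial derivatives. Write $J(x)=Q(x,r)-xQ_x(x,r)$.

**Proposition 2 (Velocity limits).** The function $P$ is continuous, and $P(X(r),r)=-c(r)$. Where $x<X(r)$, we have $R>0$, and $P$ is locally the minimum of a compact family of the smooth functions $Q,L_j$. Near $x=0$, $P=Q$. At a point with $x<X(r)$, every member $G$ attaining the minimum satisfies

$$
G_r\le\sqrt\epsilon-1,\qquad 1+g+gG_r+GG_x\ge0\quad\text{for all } g\in[-1/\epsilon,1/\beta], \tag{13}
$$

$$
G-xG_x\ge J(-x). \tag{14}
$$

The inequalities (13) also hold for $Q$ at $(-x,r)$.

*Proof.* Write $c=c(r)$, $X=X(r)$, and $S=Q+r$.

*Regularity.* We have $Q(X,r)\ge-c$. For $r\le r_1$ this is immediate. For $r\ge r_1$, (8) gives $S(X)^2=(r+c)^2-4X\ge(r-c)^2$, with equality at $r=1$. Since $c'\le1$, we also have

$$
L_j(x,r)\ge-c+\frac{X-x}\tau+\frac\tau2 . \tag{15}
$$

Thus $P\ge-c$. Equality holds at $x=X$, as is seen by letting $j\downarrow r$ when $r<1$. Since $P$ is upper semicontinuous, it is continuous at that edge. Near a point with $x<X$, (15) excludes small $\tau$ from the minimum. This gives the compact family.

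*The function $Q$.* We have $Q_r=\epsilon r/S-1$ and $S\ge\sqrt\epsilon\,r$. The second expression in (13) equals $r(1+\epsilon g)/S\ge0$. Put $\tilde\rho=\rho+\epsilon r^2/2$ and $S_\pm=S(\pm x)$. Then $J(\pm x)+r=S_\pm/2+\tilde\rho/S_\pm$ and $S_+S_-\le2\tilde\rho$. Therefore

$$
J(x)-J(-x)=(S_--S_+)\Big(\frac{\tilde\rho}{S_+S_-}-\frac12\Big)\ge0 .
$$

*The functions $L_j$.* Suppose $L_j\le Q$ at $(x,r)$. By (15), $W=L_j+r$ lies in $[0,S]$. The definitions give

$$
(L_j+r)\tau=\rho-x-\tfrac12\beta r^2+\Delta(j)+\tfrac12\tau^2. \tag{16}
$$

Using $2(\rho-x)\ge W^2-\epsilon r^2$ and $\epsilon+\beta\le1$, we obtain

$$
(W-\tau)^2+2\Delta(j)\le r^2. \tag{17}
$$

Hence $L_j\le\tau$. It follows that $\partial_rL_j=\beta L_j/\tau-1-\beta\le-1$. The second expression in (13) equals $(1-\beta g)(1-L_j/\tau)\ge0$.

The left side of (14) is $L_j(0,r)$. Concavity of $Q$ in $x$ gives $J(-x)\le J(-X)$, so it suffices to prove

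$$
L_j(0,r)>J(-X). \tag{18}
$$

*Case $r\ge r_1$:* From $c'\le-\beta$, we get $X(j)\ge X-c\tau+\tau^2/2$. By (8) and $\beta\le1$,

$$
L_j(0,r)\ge\frac X\tau+\frac32\tau-c\ge\sqrt{6X}-c>c=Q(-X,r)\ge J(-X).
$$

*Case $r<r_1$:* Put $h=r_1-r$ and $z=[j-r_1]_+$. By (9) and (17), $\beta z^2\le2\Delta(j)\le r^2$, so $\beta z\le r$. Since $\tau\le\beta(h+z)$,

$$
\tau^2\le\beta(h^2+2hr)+2\Delta(j)=\beta(r_1^2-r^2)+2\Delta(j).
$$

Identity (16) at $x=0$ now yields

$$
(L_j(0,r)+r)\tau\ge X(r_1)+\tau^2\ge\tfrac34r_1^2+\tau^2\ge\sqrt3\,r_1\tau .
$$

On the other hand, $(J(-X)+r)^2=(V-X)^2/V$, where $V=S(-X)^2=4\rho+(\epsilon-\beta)r^2$. Both $V$ and $X$ are affine in $r^2\in[0,r_1^2]$, so this ratio is convex in $r^2$. At $r=0$ it equals $9\rho/4\le45r_1^2/16$. At $r=r_1$ it is at most $169r_1^2/64$. Both values are below $3r_1^2$, which proves (18).

*Remaining claims.* Since $J(0)=Q(0,r)$, (18) excludes $L_j\le Q$ at $x=0$. By compactness, $P=Q$ nearby. The function $R$ is concave in $x$. It satisfies $R(0,r)=Q(0,r)>0$ because $2\rho>1-\epsilon$. Finally, $2R(X,r)=Q(-X,r)-c\ge0$, by (8) for $r\ge r_1$ and by $V\ge4r^2$ otherwise. Thus $R>0$ for $x<X$. ∎

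With $x=\|\mathbf e\|$, define

$$
\begin{gathered}
\boldsymbol\alpha(\mathbf e,r)=-\phi(x,r)\frac{\mathbf e}{x},\qquad
H(\mathbf e,\dot{\mathbf e},r)=R(x,r)-\|\dot{\mathbf e}-\boldsymbol\alpha(\mathbf e,r)\|,\\
\mathcal K_r=\{(\mathbf e,\dot{\mathbf e}):x\le X(r),\ H\ge0\}.
\end{gathered}
$$

Near $x=0$, $R$ and $\phi$ are even and odd analytic functions of $x$, respectively. Hence $R$ and $\boldsymbol\alpha$ are smooth at $\mathbf e=\mathbf 0$, where $\boldsymbol\alpha=\mathbf 0$.

At each position, the velocities in $\mathcal K_r$ form a ball with radial diameter $[-Q(-x,r),P(x,r)]$. By (13), both ends move inward at rate at least $1-\sqrt\epsilon$ as $r$ increases. Thus $H$ decreases in $r$ at least at this rate. The position limit $X$ also decreases strictly.

The compact sets $\mathcal K_r$ therefore satisfy $\mathcal K_j\subset\operatorname{int}\mathcal K_r$ for $r<j$, and $\mathcal K_j=\bigcap_{r<j}\mathcal K_r$. It follows that the *reserve*

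$$
\theta(\mathbf e,\dot{\mathbf e})=\max\{r\in(0,1]:(\mathbf e,\dot{\mathbf e})\in\mathcal K_r\}
$$

is continuous on the open set $\bigcup_r\mathcal K_r$. It equals one at the origin. The controller is

$$
\mathbf e_v=\dot{\mathbf e}-\boldsymbol\alpha\big(\mathbf e,\theta(\mathbf e,\dot{\mathbf e})\big),\qquad
\mathbf u=\operatorname{proj}_{\mathbb B_U}(-k\mathbf e_v), \tag{19}
$$

where $k>0$ and the projection is onto the ball of radius $U$. It uses only the current error and its derivative.

## III. Main Results

### A. Lower Bound for Causal Controllers

**Theorem 1 (Unavoidable error).** Let Assumptions 1–2 hold with $a>0$. For every causal controller and every initial state, some admissible signals give

$$
\limsup_{t\to\infty}\|\mathbf e(t)\|\ge
\begin{cases}\rho_{\rm r},&A^2\le MY,\\ \rho_{\rm s},&A^2>MY.\end{cases}
$$

The signals can be chosen with $\mathbf B=b_-\mathbf I$ and $\eta\in\{0,1\}$.

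*Proof.* Take $\mathbf B=b_-\mathbf I$, and let $y$ be the first component of $\mathbf e$. Fix a finite admissible motion, and call its finite admissible continuations *histories*. Suppose that every history ends with $|y|\le\rho_1$. We bound $\rho_1$ from below.

*Loss tests.* Consider a history ending at $(y,\dot y)$ with credit at least $r$. Apply the disturbance $\pm M$ along the first axis. Take $g=-1/\epsilon$ for time $\epsilon r$, and $g=0$ afterward. This continuation is admissible, and $\pm\ddot y\ge-1-g$ for every input. After time $\tau\ge\epsilon r$, the signed position is at least

$$
T_\pm(r,\tau)=\pm(y+\tau\dot y)+r\tau-\tfrac12\tau^2-\tfrac12\epsilon r^2 .
$$

Hence $T_\pm\le\rho_1$. Full effectiveness produces a history with credit one. Adding its two tests at $r=\tau=1$ gives $\rho_1\ge(1-\epsilon)/2=\rho_{\rm s}$.

Now let $A^2\le MY$, so that full effectiveness means $g=1/\beta$. Let $\Pi_\pm$ be the supremum of the final value of $\pm y$ over histories ending with credit at least $r_1$. Put

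$$
h_\pm=\min\{\rho_1,\ \Pi_\pm+\tfrac12\beta r_1^2\}.
$$

If $\tau\ge\epsilon r+\beta r_1$, we may use $g=1/\beta$ during the last $\beta r_1$ time units of the test. This lowers the position estimate by $\beta r_1^2/2$ and leaves credit at least $r_1$. Therefore

$$
T_\pm(r,\tau)\le h_\pm\qquad\text{for }\tau\ge\epsilon r+\beta r_1. \tag{20}
$$

*Recovery from an extreme position.* Suppose $\rho_1<\rho$, so that $\Lambda=2\rho-h_+-h_->0$. For $\zeta>0$, choose a history with credit at least $r_1$ and $y>\Pi_+-\zeta$. Continue it with full effectiveness. After time $\beta(r-r_1)$, where $r_1\le r\le1$, its credit is at least $r$. Along this motion, define

$$
\xi(r)=y-X(r)+h_--\rho .
$$

Then $\xi'=\beta(\dot y+c)$ and $\xi(r_1)>-\Lambda-\zeta$.

The choice $\tau=r+c(r)$ is allowed in (20), since $\epsilon+\beta\le1$. By (8), the minus test becomes

$$
\xi+(r+c)(\dot y+c)\ge0. \tag{21}
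$$

Thus $\xi$ increases wherever it is negative, and $\xi(1)>-\Lambda-\zeta$.

At $r=1$, the choice $\tau=1-c_*$ is also allowed. Indeed, the Cauchy–Schwarz inequality and (10) give

$$
(\epsilon+\beta r_1)^2\le(\epsilon+\beta)(\epsilon+\beta r_1^2)\le(1-c_*)^2 .
$$

By (10), the plus test becomes

$$
\xi(1)+(1-c_*)(\dot y+c_*)\le-\Lambda. \tag{22}
$$

Eliminating $\dot y$ between (21) at $r=1$ and (22) yields $2c_*\xi(1)\le-(1+c_*)\Lambda$. Hence $(1-c_*)\Lambda<2c_*\zeta$, which fails for small $\zeta$. We conclude that $\rho_1\ge\rho$.

*On–off signals.* The value $g=0$ was used only within the tests. Replace it by short cycles of zero mean, each consisting of full effectiveness followed by complete loss. These cycles are admissible, and the position estimates converge as their length tends to zero. The argument therefore holds within the class $\eta\in\{0,1\}$.

The initial finite motion was arbitrary. Every finite motion can thus be extended by at least one time unit, and then further until $|y|$ exceeds the asserted bound minus $1/n$. Doing this for $n=1,2,\dots$ gives the required signals. ∎

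### B. Reserve Rate and Preservation

Where $\mathbf e_v\ne\mathbf 0$, write $\mathbf n=\mathbf e_v/\|\mathbf e_v\|$. By (5), the saturated command $\mathbf u=-U\mathbf n$ gives

$$
\mathbf n^{\mathrm T}\ddot{\mathbf e}\le-1-g. \tag{23}
$$

**Proposition 3 (Reserve rate).** Let $\mathbf e\in W^{2,\infty}([t_a,t_b])$ satisfy $0<\theta<1$ throughout the interval. Let $g$ be measurable with values in $[-1/\epsilon,1/\beta]$. If (23) holds almost everywhere on $\{\mathbf e_v\ne\mathbf 0\}$, then

$$
\theta(t_b)-\theta(t_a)\ge\int_{t_a}^{t_b}g .
$$

*Proof.* Let $N$ be the closed set of times at which $x=\|\mathbf e\|=X(\theta)$.

*Times outside $N$.* Here $H=0$ at $r=\theta$, so $\|\mathbf e_v\|=R>0$. The function $H$ is locally Lipschitz and decreases in $r$ at a uniform rate. Hence $\theta$ is locally Lipschitz in time. Fix a time at which $\theta$ and $\dot{\mathbf e}$ are differentiable and (23) holds. We estimate the right derivative at $h=0$ of

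$$
h\mapsto H\big(\mathbf e(t+h),\dot{\mathbf e}(t+h),\theta(t)+g(t)h\big). \tag{24}
$$

By Danskin's theorem [13], a directional derivative of the minimum of a compact, smoothly parametrized family equals that of some minimizing member. We may therefore replace $P$ in (12) by a member $G$ from Proposition 2.

For $x>0$, put $\chi=\mathbf n^{\mathrm T}\mathbf e/x\in[-1,1]$. From $\dot{\mathbf e}=\boldsymbol\alpha+R\mathbf n$, we get $\dot x=R\chi-\phi$. By (23), the derivative of (24) is at least

$$
\Gamma(\chi)=1+g+g(R_r-\chi\phi_r)+(R_x-\chi\phi_x)(R\chi-\phi)-\frac{R\phi}x(1-\chi^2). \tag{25}
$$

The last term comes from the rotation of $\mathbf e/x$. The coefficient of $\chi^2$ is

$$
-\frac Rx(x\phi_x-\phi)=-\frac R{2x}\,[G-xG_x-J(-x)]\le0
$$

by (14). Thus $\Gamma$ is concave. Its values at $\chi=1$ and $\chi=-1$ are the second expression in (13), for $G$ at $x$ and for $Q$ at $-x$, respectively. Both are nonnegative, so $\Gamma\ge0$ on $[-1,1]$. The same estimate holds at $x=0$ by smoothness of $R$ and $\boldsymbol\alpha$.

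If $\dot\theta<g$, the uniform decrease of $H$ in $r$ would give $H>0$ at $r=\theta(t+h)$ for small $h>0$. This is impossible. Hence $\psi(t)=\theta(t)-\int_{t_a}^tg$ is nondecreasing on every interval disjoint from $N$.

*Times in $N$.* Here $\theta=X^{-1}(x)$ and $\dot x\le R-\phi=P=-c(\theta)$. Since $X'=-\beta c$, the derivative of $X^{-1}(x(t))$ is at least $1/\beta$. If $t$ is a limit of later points of $N$, the upper right Dini derivative of $\psi$ at $t$ is therefore nonnegative.

At every other $t<t_b$, the same conclusion follows from the first part and continuity. A continuous function with nonnegative upper right Dini derivative everywhere is nondecreasing. ∎

**Theorem 2 (Preservation of the bound).** Let Assumptions 1–2 hold with $a>0$, and let $\rho_1>\rho_{\rm r}$. Design (19) for $\kappa'>\kappa$ and $\mu'>\mu$ sufficiently close to $\kappa$ and $\mu$. For all sufficiently large $k$, every solution starting from zero error exists for all time and satisfies (3).

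*Proof.* By continuity, we can choose the design parameters so that their margin $a$ is positive and their radius $\rho_{\rm r}$ is below $\rho_1$. Use their normalization and their signal $g$. For some $\delta\in(0,1/4)$, (2) gives

$$
\int_s^tg\ge-1+4\delta+\delta(t-s). \tag{26}
$$

We claim that, for all large $k$,

$$
\theta(t_b)-\theta(t_a)\ge\int_{t_a}^{t_b}g-\delta \tag{27}
$$

on every closed-loop arc with $t_b-t_a\le1$ and $\delta\le\theta\le1-\delta$.

Otherwise, there are violating arcs with $k\to\infty$. Shift them to start at time zero. Their states lie in $\mathcal K_\delta$, and their accelerations are bounded by $b_+U+M$. Along a subsequence, the durations converge, the states converge uniformly, and the accelerations and signals $g$ converge weakly-* in $L^\infty$.

On any compact set of times where the limiting $\mathbf e_v$ is nonzero, the commands eventually saturate and their directions converge uniformly. Thus (23) passes to the limit. By Proposition 3, the limiting arc satisfies (27) without the term $-\delta$. This contradiction proves the claim.

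Suppose now that $\theta$ first reaches $\delta$ at time $t$. Let $s<t$ be the last time with $\theta=1-\delta$. Divide $[s,t]$ into at most $t-s+1$ intervals of length at most one. Then (26) and (27) give

$$
2\delta-1\ge-1+4\delta+\delta(t-s)-\delta(t-s+1)=3\delta-1,
$$

which is false. The state therefore remains in $\mathcal K_\delta$, where $\|\mathbf e\|\le X(\delta)<\rho_1$. The feedback is continuous, so Carathéodory solutions exist. Compactness of $\mathcal K_\delta$ gives their continuation. ∎

The proof is unchanged if $\mathbf e_v$ in the command is replaced by a smooth function within $1/k$ of it on $\mathcal K_\delta$. The feedback can thus be made locally Lipschitz. The required gain may depend on $b_+$, and the proof gives no numerical value for it.

Other initial states only add a transient. Choose a curve $\mathbf e_0$ with the given initial error and error velocity, with $\|\ddot{\mathbf e}_0\|\le\varepsilon$, and vanishing after a finite time. For small $\varepsilon>0$, apply Theorem 2 to $\mathbf e-\mathbf e_0$ with $M+\varepsilon$ in place of $M$. This gives $\|\mathbf e(t)\|<\rho_1+\|\mathbf e_0(t)\|$.

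### C. Smallest Radius

**Corollary 1 (Smallest prescribed bound).** Under Assumptions 1–2, the following hold for every $m\ge1$ and $b_+\ge b_-$.

1. If $A\le M$, then $\rho^\star=\infty$.
2. If $M<A\le\sqrt{MY}$, then
$$
\rho^\star=\rho_{\rm r}=\frac{\sigma^2}{2a}\Big(\frac MA+c_*^2\Big),\qquad \rho_{\rm s}<\rho^\star<2\rho_{\rm s}.
$$
3. If $A>M$ and $A>\sqrt{MY}$, then $\rho_{\rm s}\le\rho^\star\le\rho_{\rm r}<\frac{17}{16}\rho_{\rm s}$.

For fixed $M<Y$ and $\kappa$, as $\mu\uparrow1-M/Y$, we have $a\rho^\star/\sigma^2\to1$ and $\rho^\star/\rho_{\rm s}\to2$.

*Proof.* If $A\le M$, apply Theorem 1 with a smaller disturbance bound $M'<A$. Its radius $\rho_{\rm s}$ tends to infinity as $M'\uparrow A$.

For $A>M$, Theorems 1 and 2 give the stated bounds on $\rho^\star$, and it remains to compare $\rho_{\rm r}$ with $\rho_{\rm s}$. Since $0<c(r)\le r$ on $(0,1]$, (10) gives

$$
1-\sqrt{\epsilon+\beta}\le c_*<1-\sqrt\epsilon .
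$$

Hence $c_*^2<1-\epsilon$, so $\rho_{\rm r}<2\rho_{\rm s}$. As $\mu\uparrow1-M/Y$, case 2 eventually applies and $\epsilon,\beta\to0$. Thus $c_*\to1$, which proves the limits.

In case 3, $\epsilon+\beta=1$ and $\rho_{\rm r}/\rho_{\rm s}=1+c_*^2/\beta$. Put $b=\sqrt\beta$. From $r_1^2=2(\beta+c_*^2)/(3+2\beta)$, we get $r_1>5b/8$. Since $c\ge c_*$ on $[r_1,1]$, (10) gives

$$
(1-c_*)^2\ge1-\beta+\beta[r_1^2+2c_*(1-r_1)].
$$

Suppose $c_*\ge b/4$. The inequality remains true when $c_*$ is replaced by $b/4$, and then $r_1$ by $5b/8$. This yields $32-68b+32b^2+5b^3\le0$. Using $b^3\ge3b-2$, we obtain $32b^2-53b+22\le0$. This quadratic has discriminant $-7$, a contradiction. Hence $c_*^2/\beta<1/16$. ∎

In case 2, Theorem 1 and the transient construction show that $\rho_{\rm r}$ is also the infimum of the feasible terminal radii for every given initial state.

## IV. Requirements of Simpler Feedback

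Near the critical loss fraction, a virtual velocity depending only on position suffices, and the gain is explicit.

**Proposition 4 (Closed-form feedback).** Let Assumptions 1–2 hold with $a>0$. In physical units, let $\rho_1>\sigma^2/a$ and $k>U/(\sqrt{a\rho_1}-\sigma)$. Then

$$
\mathbf u=\operatorname{proj}_{\mathbb B_U}\left[-k\left(\dot{\mathbf e}+\frac{\sqrt{2a}\,\mathbf e}{\sqrt{\rho_1+\|\mathbf e\|}+\sqrt{\rho_1-\|\mathbf e\|}}\right)\right] \tag{28}
$$

achieves (3) from zero initial error.

*Proof.* Normalize $a=\sigma=1$, and redefine $R$ and $\phi$ by $R\pm\phi=\sqrt{2(\rho_1\pm x)}$. For $0\le x<\rho_1$,

$$
R\phi=x,\qquad R\ge\sqrt{\rho_1},\qquad (R_x,\phi_x)=\frac{(-\phi,R)}{R^2-\phi^2}.
$$

The auxiliary error in (28) is $\mathbf e_v=\dot{\mathbf e}+\mathbf e/R$. Put $q=\|\mathbf e_v\|$, $H=R-q$, and $h_0=\sqrt{\rho_1}-U/k>1$.

If $0\le H\le h_0$, the command saturates. The calculation leading to (25) gives

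$$
\dot H\ge1+g-\left[\frac{(\phi+\chi R)(q\chi-\phi)}{R^2-\phi^2}+\frac qR(1-\chi^2)\right],
$$

where the bracket equals $q/R$ at $x=0$. The bracket is affine in $q\in[0,R]$. It is at most $\phi/(R+\phi)$ at $q=0$, and at most one at $q=R$. Hence $\dot H\ge g$ whenever $0\le H\le h_0$.

Initially $H=\sqrt{2\rho_1}>h_0$, so (5) gives $H\ge h_0-1>0$. Consequently,

$$
\dot x\le q-\phi\le\sqrt{2(\rho_1-x)}-(h_0-1).
$$

This keeps $x$ bounded away from $\rho_1$. The state stays in a compact set, and the solution continues for all time. ∎

By Corollary 1, the threshold $\sigma^2/a$ of (28) is asymptotically optimal as $\mu\uparrow1-M/Y$.

For comparison, apply [9, Corollary 1] to the class (2), using its uniform constants, constant radii, and the acceleration bound $M$. In the notation of [9], the position condition $G_p\ge A_p$ implies $\overline\Psi_v\ge M+2\rho_2^2/\rho_1$. The profile $\eta\equiv1-\mu$ then requires

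$$
A\sqrt{1-r_v^*}\ge M+2\rho_2^2/\rho_1 .
$$

Thus $r_v^*\le2a/A$ and $\rho_1\ge2\rho_2^2/a$. A complete loss of duration $\sigma/A$ requires $2M\sigma/(A\rho_2)<r_v^*$. Together these give $\rho_1>2M^2\sigma^2/a^3$. That sufficient radius grows at least as $a^{-3}$, whereas the true requirement grows as $a^{-1}$.

## V. Numerical Results

We evaluate (6) and (11) for the spacecraft data of [9], with mass $120$ kg and $U=35$ N. We take $\kappa=1$ s and assume for all time the bound $M=0.1816$ m/s², which [9] uses on one loss interval. The critical loss fraction is approximately $0.377$. The exact formula applies from $\mu\approx0.211$ up to that value.

**Table I. Rounded values of the analytical radii**

| $\mu$ | $c_*$ | $\rho_{\rm s}$ (m) | $\rho^\star$ (m) | $\rho^\star/\rho_{\rm s}$ | $\sigma^2/a$ (m) |
|---|---|---|---|---|---|
| 0.25 | 0.263 | 0.95 | 1.03 | 1.08 | 2.29 |
| 0.30 | 0.428 | 1.68 | 2.02 | 1.21 | 3.77 |
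| 0.35 | 0.660 | 5.10 | 7.42 | 1.45 | 10.66 |

At $\mu=0.35$, a radius of $7$ m accommodates the longest single loss from rest and the subsequent braking. No causal controller maintains it against all admissible repeated losses and disturbances.

## VI. Conclusion

We studied the smallest position bound that can be prescribed for a fully actuated second-order system when actuator losses recur under a duration budget. For $M<A\le\sqrt{MY}$, one scalar equation gives its exact infimum, independently of the dimension and of the upper bound on the input gain. Repetition raises the single-loss requirement by a factor that tends to two at the critical loss fraction. Static projected radial feedback approaches this infimum, so memory and measurement of the effectiveness cannot lower it. For $A>\sqrt{MY}$, the infimum is determined within a factor $17/16$, and its exact value remains open.
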